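\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,enumerate,hyperref}

\newtheorem{method}{Method}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand*\R{\mathbb{R}}
\newcommand*\E{\mathbb{E}}
\newcommand*\caL{\mathcal{L}}
\newcommand*\caF{\mathcal{F}}
\newcommand*\caO{\mathcal{O}}
\newcommand*\caI{\mathcal{I}}
\newcommand*\cond{\mathrm{cond}}

\title{Exact Convergence Rate of Layer-Wise Steepest Descent when the Layers Interact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Rate of Layer-Wise Steepest Descent}
\institute{}

\begin{document} \sloppy
\maketitle

\begin{abstract}
Given a partition of the parameters of a model, for instance into layers,
one can optimize one learning rate per subset at each training step.
Wolinski found the worst-case convergence rate of this method on quadratic
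losses with a block-diagonal Hessian, that is, when the subsets do not interact.

In this paper, we find the exact worst-case rate for every positive definite Hessian $H$
and every partition. It equals $(\frac{\chi-1}{\chi+1})^2$, where $\chi$ is the largest
ratio $u^THu/v^THv$ between vectors having the same norm on each subset.
The result extends, still with an exact constant, to smooth and strongly convex losses.

Then, we give two applications.
First, we compare the method with the best constant per-subset learning rates
on quadratic losses: it divides the worst-case number of steps by a factor between $1$ and $\pi^2/4$.
Both ends are sharp, and approximating $\chi$ within any constant factor below $\pi^2/4$ is NP-hard.
Second, we obtain the exact local contraction factor of Wolinski's method with
anisotropic cubic regularization, for which no rate had been given.
\end{abstract}

\section{Introduction}

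The parameters of a large model usually come in a few natural subsets, such as layers.
Wolinski \cite{wolinski} gives a learning rate to each of these $S$ subsets,
and optimizes all of them jointly by using an $S\times S$ projection of the Hessian.
The appeal of this method is that it sees the interactions between the subsets.
However, its convergence theorem \cite[App.~F, Th.~1]{wolinski} assumes that there are none.
If $\caL(\theta)=\frac12\theta^TH\theta$, where $H$ is positive definite and
\emph{block-diagonal}, with blocks of condition numbers $\gamma_1,\dots,\gamma_S$, it gives the sharp bound:
\begin{align}
\frac{\caL(\theta_{t+1})}{\caL(\theta_t)}\le\rho\big(\max_s\gamma_s\big),
\qquad\text{where}\quad \rho(k):=\Big(\frac{k-1}{k+1}\Big)^2 . \label{eqn:old}
\end{align}
Finding a precise rate beyond this case is left open in \cite[Sec.~7]{wolinski}.

\paragraph{Main contribution: the exact rate with interactions.}
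We remove the block-diagonal assumption. For every $H$ and every partition,
the worst-case rate is exactly $\rho(\chi(H))$, where the number $\chi(H)$ is defined in
Eqn.~\eqref{eqn:chi}. This rate is attained at every step of some trajectory.
We also remove the quadratic assumption. On the losses whose curvature lies between
$\alpha H$ and $\beta H$, exactly optimized learning rates have the worst-case rate
$\rho(\frac\beta\alpha\chi(H))$.
Both \eqref{eqn:old} and the sharp rate of exact line search \cite{deklerk} are special cases.

\paragraph{Application: comparison with constant learning rates.}
Then, we measure what is gained by recomputing the learning rates at each step.
If $\rho_*$ is the rate of the best constant per-subset learning rates on a quadratic loss,
we show that $\rho_*^{\pi^2/4}\le\rho(\chi(H))\le\rho_*$, whatever the dimension and the partition.
Neither exponent can be improved. Moreover, a semidefinite program estimates
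$\chi(H)$ within a factor $\pi^2/4$, and no polynomial-time algorithm achieves
a smaller constant unless $\mathsf{P}=\mathsf{NP}$.

\paragraph{Application: the regularized method.}
Finally, we study the regularized method of \cite{wolinski}, which uses derivatives of order 3.
Near a nondegenerate local minimum $\theta_*$ of any $C^3$ loss, its worst one-step
ratio tends to $\rho(\chi(\nabla^2\caL(\theta_*)))$.

\paragraph{Structure of the paper.}
Earlier work is reviewed in Section~\ref{sec:context}.
The main theorem is stated in Section~\ref{sec:main}, and applied in
Sections~\ref{sec:constant} and~\ref{sec:cubic}.
Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:discussion}
describes the limits of the results. The proofs are in the appendices.

\section{Context and motivation} \label{sec:context}

\subsection{Optimizing the learning rates at each step}

\paragraph{One learning rate.}
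On a quadratic loss, Cauchy's steepest descent has the worst-case rate $\rho(\cond(H))$.
This follows from the inequality of Kantorovich, or from that of Wielandt \cite[Sec.~7.4]{horn}.
The zigzag followed by its iterates was described by Akaike \cite{akaike}.
De Klerk, Glineur and Taylor \cite{deklerk} extended the sharp rate to
smooth and strongly convex losses. We use their theorem after a change of metric that depends
on the current step. Such changes of metric appear in \cite{knyazev} for variable
preconditioners, and in \cite{uschmajew} for inexact gradients.

\paragraph{Several learning rates.}
Per-layer learning rates have been computed from projected second-order information
in \cite{dudar,xu}, and by subspace optimization in \cite{shea}.
For linear systems, multipreconditioning \cite{bridson} also combines several directions optimally.
Linear convergence of another layer-wise rule is proved in \cite{bahamou}.
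To our knowledge, \eqref{eqn:old} is the only sharp rate available for the method studied here when $S>1$.

\subsection{Optimal scaling of a matrix}

\paragraph{The best diagonal preconditioner.}
Choosing constant learning rates amounts to minimizing a condition number over diagonal scalings.
In this classical problem, pairs of extreme eigenvectors whose coordinates have equal moduli certify
optimality \cite{forsythe,bauer,golub}. Our number $\chi$ is a subset-wise version of the
associated lower bound, which is known not to be tight in general \cite{mccarthy}.
More recently, the best diagonal preconditioner has become the benchmark for
adaptive methods, such as multidimensional backtracking \cite{kunstner}
and online scaling \cite{gao,zhang}.

\paragraph{Grothendieck-type inequalities.}
When all the subsets are singletons, $\sqrt{\chi(H)}$ is the unconditional constant of the
basis formed by the columns of $H^{1/2}$.
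Tselishchev \cite{tselishchev} proved, in the wider setting of Schauder frames, that such a constant controls the
best rescaling up to a factor $2$. He noted that Gaussian variables improve this factor,
as in the little Grothendieck theorem \cite[Sec.~5]{pisier}, and left the best constant open.
The Gaussian averaging of Appendix~\ref{app:comparison} comes from this line of work,
and our extremal example is built on the sphere example of the little Grothendieck theorem.
Our hardness result is a reduction from that of Bri\"et, Regev and Saket \cite{briet}.

\subsection{Motivation}

\paragraph{What is missing?}
For a general $H$, the bound \eqref{eqn:old} is false: it may predict convergence in one step
while the true rate is close to $1$ (see Section~\ref{sec:examples}).
A valid bound is obtained by noting that the optimized step is at least as good as any constant
per-subset learning rates. But this bound is not always attained, and it does not say
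how much faster the method may be. Therefore, we look for the rate itself.

\section{The exact rate} \label{sec:main}

Let $P\ge2$, and let $(\caI_s)_{1\le s\le S}$ be a partition of $\{1,\dots,P\}$.
For $x\in\R^P$, we denote by $x^s\in\R^P$ the vector obtained by setting to zero the
coordinates outside $\caI_s$. The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm.
The matrix $H$ is always symmetric positive definite, and $\|x\|_H^2:=x^THx$.
A matrix is \emph{block-scalar} if it is diagonal, with a diagonal that is constant on each $\caI_s$.

\paragraph{The method.}
Let $V(g):=\mathrm{span}(g^1,\dots,g^S)$. This is the set of steps that can be obtained from a
gradient $g$ with one real learning rate per subset.

\begin{method} \label{meth:exact}
With $g_t:=\nabla\caL(\theta_t)$, take
$\theta_{t+1}:=\argmin\{\caL(\theta):\theta\in\theta_t+V(g_t)\}$.
\end{method}

On a positive definite quadratic loss, this is the step of \cite[Sec.~4 and App.~F]{wolinski}.
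That is, $\theta_{t+1}=\theta_t-\sum_s\eta_sg_t^s$ with $\eta=\bar H^{-1}\bar g$, where:
\begin{align}
\bar g_s:=\|g_t^s\|^2,\qquad \bar H_{ss'}:=(g_t^s)^T\nabla^2\caL(\theta_t)\,g_t^{s'} . \label{eqn:bar}
\end{align}
The subsets with $g_t^s=0$ do not move, and are left out of this system.

\paragraph{The losses.}
For $0<\alpha\le\beta$, let $\caF_{\alpha,\beta}(H)$ be the set of differentiable
$\caL:\R^P\to\R$ such that $\caL-\frac\alpha2\|\cdot\|_H^2$ and $\frac\beta2\|\cdot\|_H^2-\caL$ are convex.
For a $C^2$ loss, this means $\alpha H\preceq\nabla^2\caL\preceq\beta H$ everywhere.
We denote by $\theta_*$ the minimizer of $\caL$, and we set $\caL_*:=\caL(\theta_*)$.

\paragraph{The condition number of the partition.}
We define:
\begin{align}
\chi(H):=\max\left\{\frac{u^THu}{v^THv}\;:\;v\ne0,\quad\|u^s\|=\|v^s\|\ \text{ for all } s\right\}. \label{eqn:chi}
\end{align}

\begin{theorem} \label{thm:main}
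For any $H$, any partition and any $0<\alpha\le\beta$, let $\varrho:=\rho\big(\frac\beta\alpha\chi(H)\big)$.
\begin{enumerate}[(i)]
\item For every $\caL\in\caF_{\alpha,\beta}(H)$, every step of Method~\ref{meth:exact} satisfies:
\begin{align*}
\caL(\theta_{t+1})-\caL_*\le\varrho\,\big(\caL(\theta_t)-\caL_*\big).
\end{align*}
\item There are a quadratic loss in $\caF_{\alpha,\beta}(H)$ and a point $\theta_0\ne\theta_*$ for which
equality holds at every step. If $\alpha=\beta=1$, this loss is $\frac12\theta^TH\theta$.
\item Assume that each subset has at least two elements, and let $\varepsilon>0$.
For the loss of (ii), there is a nonempty open cone of points $\theta_0$ from which
$\caL(\theta_{t+1})-\caL_*\ge(\varrho-\varepsilon)(\caL(\theta_t)-\caL_*)$ at every step.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In particular, $\rho(\chi(H))$ is the exact worst-case
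rate on each individual quadratic loss, over any number of steps.

\paragraph{Properties of $\chi(H)$.}
Let $a_s$ and $A_s$ be the smallest and largest eigenvalues of the $s$-th diagonal block of $H$,
and let $\gamma_s:=A_s/a_s$. Then:
\begin{align}
\max_s\gamma_s\le\chi(H)\le\cond(H). \label{eqn:bounds}
\end{align}
For the lower bound, take $u$ and $v$ supported in one subset. For the upper bound, note that $\|u\|=\|v\|$.
If $H$ is block-diagonal, then $u^THu\le\sum_sA_s\|u^s\|^2$ and $v^THv\ge\sum_sa_s\|v^s\|^2$.
So $\chi(H)=\max_s\gamma_s$, and we recover \eqref{eqn:old}.
Thus, for given diagonal blocks, the case treated in \cite{wolinski} is the most favorable one.

Besides, refining the partition adds constraints to \eqref{eqn:chi}, so it cannot increase $\chi(H)$.
Finally, $\chi(\Lambda H\Lambda)=\chi(H)$ for every invertible block-scalar $\Lambda$, since the
constraints are preserved by $(u,v)\mapsto(\Lambda u,\Lambda v)$.

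\begin{remark}
The assumption of (iii) cannot be dropped. If all the subsets are singletons,
Method~\ref{meth:exact} reaches $\theta_*$ in one step when no coordinate of the gradient vanishes.
The worst case then comes from the remaining points.
\end{remark}

\section{Application: comparison with constant learning rates} \label{sec:constant}

Let $\caL(\theta)=\frac12\theta^TH\theta$. Constant per-subset learning rates give the step
$\theta_{t+1}=\theta_t-\Gamma g_t$, where $\Gamma$ is block-scalar.
Its worst-case rate is $\|I-H^{1/2}\Gamma H^{1/2}\|^2$.
For $0\le q<1$, this is at most $q^2$ if and only if
$(1-q)H^{-1}\preceq\Gamma\preceq(1+q)H^{-1}$.
So, the best constant learning rates have the rate $\rho(\kappa_*(H))$, where:
\begin{align}
\kappa_*(H):=\min\{\kappa:\ \Lambda\preceq H\preceq\kappa\Lambda
\text{ for some block-scalar }\Lambda\succ0\}. \label{eqn:kappa}
\end{align}
The minimum is attained by compactness.

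\begin{theorem} \label{thm:comparison}
Write $\chi=\chi(H)$ and $\kappa_*=\kappa_*(H)$.
\begin{enumerate}[(i)]
\item For every $H$ and every partition:
\begin{align*}
\chi\le\kappa_*\le1+\frac{\pi^2}{4}(\chi-1),
\qquad\quad \rho(\kappa_*)^{\pi^2/4}\le\rho(\chi)\le\rho(\kappa_*).
\end{align*}
\item If $S\le2$, or if $H$ is block-diagonal, then $\chi=\kappa_*$.
\item For all $m\ge1$ and $C<\pi^2/4$, there are a partition into subsets of size $m$ and a matrix $H$
such that $\kappa_*>C\chi$ and $\rho(\chi)<\rho(\kappa_*)^C$.
\end{enumerate}
\end{theorem}

A method with worst-case rate $\varrho\in(0,1)$ needs $\lceil\log\varepsilon/\log\varrho\rceil$ steps
to guarantee a relative accuracy $\varepsilon$. So, up to rounding, recomputing the learning rates
divides this number by at most $\pi^2/4\approx2.47$, and this factor can be approached.

\paragraph{Computing the rate.}
The number $1/\kappa_*(H)$ is the value of the semidefinite program
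$\max\{z:zH\preceq\Lambda\preceq H,\ \Lambda\text{ block-scalar}\}$, which has $S+1$ variables.
By Theorem~\ref{thm:comparison}, it determines $\chi(H)$ within a factor $\pi^2/4$.
This is also the threshold for polynomial-time algorithms.

\begin{theorem} \label{thm:hard}
Fix $m\ge1$ and $1\le C<\pi^2/4$. Given a rational $H$ and a partition into subsets of size $m$,
it is NP-hard to find $\hat\chi$ such that $\chi(H)\le\hat\chi\le C\chi(H)$.
\end{theorem}

These two theorems are proved in Appendices~\ref{app:comparison} and~\ref{app:sharp}.

\section{Application: the regularized method} \label{sec:cubic}

\subsection{Presentation}

On a non-quadratic loss, the method of \cite[Sec.~5 and 6.2]{wolinski} does not minimize $\caL$ over
$\theta_t+V(g_t)$. It minimizes a Taylor model, with an anisotropic variant of the cubic
regularization of \cite{nesterov}. We take the gradient as the direction,
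and we fix a damping $\lambda_{\mathrm{int}}\ge0$ and a step size $\lambda_1\in(0,2)$.

\begin{method} \label{meth:cubic}
Leave out the subsets with $g_t^s=0$. Let $\bar g$ and $\bar H$ be given by \eqref{eqn:bar}, and let $D$ be
diagonal with $D_{ss}:=|\nabla^3\caL(\theta_t)[g_t^s,g_t^s,g_t^s]|^{1/3}$.
Take $\theta_{t+1}:=\theta_t-\lambda_1\sum_s\eta_sg_t^s$, where $\eta$ minimizes
$T(\eta):=-\eta^T\bar g+\frac12\eta^T\bar H\eta+\frac{\lambda_{\mathrm{int}}}6\|D\eta\|^3$.
\end{method}

When $\nabla^2\caL(\theta_t)\succ0$, the function $T$ is strongly convex. Its minimizer
is then the only solution of the stationarity equation that defines the step in \cite{wolinski}.

\subsection{Local rate}

\begin{theorem} \label{thm:cubic}
Let $\caL$ be $C^3$ near a point $\theta_*$, with $\nabla\caL(\theta_*)=0$ and $H:=\nabla^2\caL(\theta_*)\succ0$.
Let $\theta^+$ be the result of one step of Method~\ref{meth:cubic} from $\theta$, and let:
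\begin{align*}
\sigma:=1-\lambda_1(2-\lambda_1)\big(1-\rho(\chi(H))\big)\in[0,1).
\end{align*}
Then:
\begin{align*}
\limsup_{\theta\to\theta_*}\frac{\caL(\theta^+)-\caL_*}{\caL(\theta)-\caL_*}=\sigma .
\end{align*}
Moreover, the iterates converge to $\theta_*$ from every $\theta_0$ in a neighborhood of $\theta_*$.
If $\sigma>0$, there is a constant $C$ such that, for all such $\theta_0$ and all $t$:
\begin{align*}
\caL(\theta_t)-\caL_*\le\big(1+C\|\theta_0-\theta_*\|\big)\,\sigma^t\,\big(\caL(\theta_0)-\caL_*\big).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:cubic}.

\begin{remark}
The factor $\sigma$ does not depend on $\lambda_{\mathrm{int}}$, and it equals $\rho(\chi(H))$ for $\lambda_1=1$.
The loss need not be convex away from $\theta_*$, and $D$ may be singular.
\end{remark}

\section{Examples} \label{sec:examples}

\paragraph{Two interacting layers.}
Let $S=2$ and $H=\left(\begin{smallmatrix}I&W\\W^T&I\end{smallmatrix}\right)$, with $c:=\|W\|<1$.
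Here $\gamma_1=\gamma_2=1$, so the right-hand side of \eqref{eqn:old} is $0$.
Let $x,z$ be unit vectors with $x^TWz=c$. The pair $u=(x,z)$, $v=(x,-z)$ gives
$\chi(H)\ge\frac{1+c}{1-c}=\cond(H)$.
By \eqref{eqn:bounds}, the exact rate is $c^2$. It is entirely due to the interaction.

\paragraph{A gap with three subsets.}
Let $P=S=3$, and let $H$ have coefficients $2$ on the diagonal and $1$ elsewhere.
Averaging \eqref{eqn:kappa} over the permutations of the coordinates shows that a multiple of $I$
is an optimal $\Lambda$. So, $\kappa_*(H)=4$ and $\rho(\kappa_*(H))=9/25$.
By Lemma~\ref{lem:angle} below, $\rho(\chi(H))$ is the largest squared cosine, for the inner product of $H$,
between two vectors with disjoint supports. One of these supports is a singleton, so:
\begin{align*}
\rho(\chi(H))=\frac12\begin{pmatrix}1&1\end{pmatrix}
\begin{pmatrix}2&1\\1&2\end{pmatrix}^{-1}\begin{pmatrix}1\\1\end{pmatrix}=\frac13<\frac9{25}.
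\end{align*}
Thus, Theorem~\ref{thm:comparison}(ii) does not extend to $S=3$.

\section{Discussion} \label{sec:discussion}

The worst-case effect of the interactions between subsets is captured by one number, $\chi(H)$.
It gives the exact rate of Method~\ref{meth:exact} and the local contraction factor of
Method~\ref{meth:cubic}, and it stays within a factor $\pi^2/4$ of the best scaled condition number.
Two questions are not settled here.

\paragraph{Typical trajectories.}
Theorem~\ref{thm:main}(iii) shows that nearly worst-case trajectories fill an open set,
but it does not give the size of this set. A random initialization may lead to a better rate.
Also, for $\lambda_1\ne1$, we only prove that $\sigma$ is sharp over one step.

\paragraph{Practical training.}
Our results assume exact derivatives, and use the gradient as the direction.
They do not cover momentum, minibatch noise, or the behavior of Method~\ref{meth:cubic} far from a
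nondegenerate minimum.

\begin{thebibliography}{99}

\bibitem{akaike} Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. \textbf{11}, 1--16 (1959)

\bibitem{bahamou} Bahamou, A., Goldfarb, D.: Layer-wise adaptive step-sizes for stochastic first-order methods for deep learning. arXiv:2305.13664 (2023)

\bibitem{bauer} Bauer, F.L.: Optimally scaled matrices. Numer. Math. \textbf{5}, 73--87 (1963)

\bibitem{bridson} Bridson, R., Greif, C.: A multipreconditioned conjugate gradient algorithm. SIAM J. Matrix Anal. Appl. \textbf{27}, 1056--1068 (2006)

\bibitem{briet} Bri\"et, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. Theory of Computing \textbf{13} (2017). arXiv:1412.4413

\bibitem{dudar} Dudar, V., et al.: A two-stage subspace trust region approach for deep neural network training. arXiv:1805.09430 (2018)

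\bibitem{forsythe} Forsythe, G.E., Straus, E.G.: On best conditioned matrices. Proc. Amer. Math. Soc. \textbf{6}, 340--345 (1955)

\bibitem{gao} Gao, W., Chu, Y.C., Ye, Y., Udell, M.: Gradient methods with online scaling. arXiv:2411.01803 (2024)

\bibitem{golub} Golub, G.H., Varah, J.M.: On a characterization of the best $\ell_2$-scaling of a matrix. SIAM J. Numer. Anal. \textbf{11}, 472--479 (1974)

\bibitem{horn} Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2013)

\bibitem{deklerk} de Klerk, E., Glineur, F., Taylor, A.B.: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optim. Lett. \textbf{11}, 1185--1199 (2017). arXiv:1606.09365

\bibitem{knyazev} Knyazev, A.V., Lashuk, I.: Steepest descent and conjugate gradient methods with variable preconditioning. arXiv:math/0605767 (2006)

\bibitem{kunstner} Kunstner, F., Portella, V.S., Schmidt, M., Harvey, N.: Searching for optimal per-coordinate step-sizes with multidimensional backtracking. In: NeurIPS (2023)

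\bibitem{mccarthy} McCarthy, C., Strang, G.: Optimal conditioning of matrices. SIAM J. Numer. Anal. \textbf{10}, 370--388 (1973)

\bibitem{nesterov} Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. \textbf{108}, 177--205 (2006)

\bibitem{pisier} Pisier, G.: Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. \textbf{49}, 237--323 (2012)

\bibitem{shea} Shea, B., Schmidt, M.: Why line search when you can plane search? SO-friendly neural networks allow per-iteration optimization of learning and momentum rates for every layer. arXiv:2406.17954 (2024)

\bibitem{tselishchev} Tselishchev, A.: Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps. arXiv:2508.02802 (2025)

\bibitem{uschmajew} Uschmajew, A., Vandereycken, B.: A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions. arXiv:2106.08020 (2021)

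\bibitem{wolinski} Wolinski, P.: Gathering and exploiting higher-order information when training large structured models. arXiv:2312.03885 (2023)

\bibitem{xu} Xu, S., et al.: A Hessian-informed hyperparameter optimization for differential learning rate. arXiv:2501.06954 (2025)

\bibitem{zhang} Zhang, W., Gao, W., Ye, Y., Udell, M.: Stochastic gradient methods with online scaling. arXiv:2609.11751 (2026)

\end{thebibliography}

\appendix

\section{Derivation of the exact rate} \label{app:main}

We say that $x$ and $y$ are \emph{subset-wise orthogonal} if $(x^s)^Ty^s=0$ for all $s$.
This relation is symmetric, and it is equivalent to $y\in V(x)^\perp$.
By first-order optimality, two consecutive gradients of Method~\ref{meth:exact} are subset-wise orthogonal.
For nonzero $x$ and $y$, let $\cos_H(x,y):=x^THy/(\|x\|_H\|y\|_H)$.
Let $\caO$ be the group of orthogonal matrices that are block-diagonal for the partition.

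\subsection{A subset-wise Wielandt inequality}

\begin{lemma} \label{lem:angle}
\begin{enumerate}[(a)]
\item $\chi(H)=\max_{Q\in\caO}\|H^{1/2}QH^{-1/2}\|^2=\chi(H^{-1})$.
\item The maximum of $|\cos_H(x,y)|$ over nonzero subset-wise orthogonal vectors $x,y$
is $\frac{\chi(H)-1}{\chi(H)+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The constraints $\|u^s\|=\|v^s\|$ hold if and only if $u=Qv$ for some $Q\in\caO$.
This gives the first equality. The second one follows by transposition, since $\caO$ is stable under transposition.

(b) Such pairs exist because $P\ge2$. By compactness, the maximum $c$ is attained.
We have $c<1$, because $x$ and $y$ are orthogonal, hence not collinear.
Take a maximizing pair with $\|x\|_H=\|y\|_H=1$ and $x^THy=c$, and let $u:=x+y$, $v:=x-y$. Then:
\begin{align}
\|u^s\|=\|v^s\|\ \text{ for all }s,\qquad u^THv=0,\qquad
\frac{\|u\|_H^2}{\|v\|_H^2}=\frac{1+c}{1-c}. \label{eqn:pair}
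\end{align}
So, $\chi(H)\ge\frac{1+c}{1-c}$.

Conversely, let $(u,v)$ be admissible in \eqref{eqn:chi}.
Then $x:=\frac{u+v}2$ and $y:=\frac{u-v}2$ are subset-wise orthogonal.
With $n:=\|x\|_H^2+\|y\|_H^2$, we have $2|x^THy|\le cn$.
Thus $\|u\|_H^2\le(1+c)n$ and $\|v\|_H^2\ge(1-c)n$. So, $\chi(H)=\frac{1+c}{1-c}$. \qed
\end{proof}

\subsection{Quadratic losses}

Let $\caL(\theta)=\frac12\theta^TH\theta$, and let $g=H\theta\ne0$.
One step of Method~\ref{meth:exact} leads to $\theta-w$, where $w\in V(g)$ is determined by:
\begin{align}
d^THw=d^Tg\qquad\text{for all }d\in V(g). \label{eqn:galerkin}
\end{align}
The new gradient is $g^+=g-Hw$. Since $\caL(\theta)=\frac12\|g\|_{H^{-1}}^2$, the loss is multiplied by:
\begin{align}
r_H(g):=\frac{\|g^+\|_{H^{-1}}^2}{\|g\|_{H^{-1}}^2}=1-\frac{g^Tw}{\|g\|_{H^{-1}}^2}. \label{eqn:ratio}
\end{align}

\begin{lemma} \label{lem:step}
\begin{enumerate}[(a)]
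\item $r_H(g)$ is the maximum of $\cos_{H^{-1}}^2(g,y)$ over the nonzero $y\in V(g)^\perp$,
or $0$ if there is no such $y$.
\item $\max_{g\ne0}r_H(g)=\rho(\chi(H))$.
\item If $g^+\ne0$, then $r_H(g^+)\ge r_H(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eqn:galerkin}, $g^+\in V(g)^\perp$. For every $y\in V(g)^\perp$, we have
$y^TH^{-1}(g-g^+)=y^Tw=0$. So, $g^+$ is the orthogonal projection of $g$ on $V(g)^\perp$
for the inner product of $H^{-1}$. This proves (a), the maximum being attained at $y=g^+$ if $g^+\ne0$.
Then, (b) follows from Lemma~\ref{lem:angle} applied to $H^{-1}$.

For (c), the symmetry of subset-wise orthogonality gives $g\in V(g^+)^\perp$.
By (a), $r_H(g^+)\ge\cos_{H^{-1}}^2(g^+,g)=r_H(g)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following result \cite[Th.~1.2]{deklerk}. Let $f\in\caF_{a,b}(I)$, that is, $f$ is
$a$-strongly convex with a $b$-Lipschitz gradient. Then, for every $z$:
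\begin{align}
\min_{h\in\R}f(z-h\nabla f(z))-\min f\le\rho(b/a)\,\big(f(z)-\min f\big). \label{eqn:dgt}
\end{align}
We write $\chi=\chi(H)$ and $q:=\frac{\chi-1}{\chi+1}$.

\paragraph{Proof of (i).}
Let $g:=g_t$ and $y:=g_{t+1}$. If one of them is zero, then $\theta_{t+1}=\theta_*$ and there is nothing to prove.
Otherwise, we build a metric in which they are orthogonal.

Let $\hat g$ and $\hat y$ be the unit vectors in the directions of $H^{-1/2}g$ and $H^{-1/2}y$,
and let $c:=\hat y^T\hat g$.
Since $g$ and $y$ are subset-wise orthogonal, Lemma~\ref{lem:angle} gives $|c|\le q$.
Let $R$ be the Householder reflection such that $R\hat g=\hat y$, and let:
\begin{align*}
M:=\frac{\chi+1}{2}\,H^{-1/2}(I-cR)H^{-1/2}.
\end{align*}
The symmetric matrix $I-cR$ has its eigenvalues in $[1-q,1+q]$, and $\hat y^T(I-cR)\hat g=0$. Therefore:
\begin{align*}
H^{-1}\preceq M\preceq\chi H^{-1},\qquad y^TMg=0 .
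\end{align*}
The first relation is equivalent to $I\preceq M^{1/2}HM^{1/2}\preceq\chi I$.
So, $f(z):=\caL(M^{1/2}z)$ belongs to $\caF_{\alpha,\beta\chi}(I)$.
At $z=M^{-1/2}\theta_t$, Eqn.~\eqref{eqn:dgt} reads:
\begin{align*}
\min_{h\in\R}\caL(\theta_t-hMg)-\caL_*\le\varrho\,\big(\caL(\theta_t)-\caL_*\big).
\end{align*}
The direction $Mg$ need not belong to $V(g)$. However, $y$ is orthogonal both to $Mg$ and to
$\theta_t-\theta_{t+1}\in V(g)$. So, by convexity, we have for every $h$:
\begin{align*}
\caL(\theta_t-hMg)\ge\caL(\theta_{t+1})+y^T(\theta_t-\theta_{t+1}-hMg)=\caL(\theta_{t+1}).
\end{align*}
The last two inequalities give (i).

\paragraph{Proof of (ii).}
Take $u$ and $v$ as in \eqref{eqn:pair}, so that $u^THv=0$ and $\|u\|_H^2=\chi\|v\|_H^2$. Let:
\begin{align*}
K:=\alpha H+(\beta-\alpha)\frac{Huu^TH}{\|u\|_H^2},\qquad\caL(\theta):=\frac12\theta^TK\theta .
\end{align*}
By the Cauchy--Schwarz inequality, $\alpha H\preceq K\preceq\beta H$.
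So, $\caL\in\caF_{\alpha,\beta}(H)$ and $\chi(K)\le\frac\beta\alpha\chi$.
Besides, $u^TKu=\beta\|u\|_H^2$ and $v^TKv=\alpha\|v\|_H^2$. Hence, $\chi(K)=\frac\beta\alpha\chi$.

By Lemma~\ref{lem:step}(b), the maximum of $r_K$ is $\varrho$. Let $g$ be a maximizer, and let $\theta_0:=K^{-1}g$.
If $\varrho=0$, then $\theta_t=0$ for all $t\ge1$, and equality holds.
Otherwise, Lemma~\ref{lem:step}(c) gives by induction $g_t\ne0$ and $r_K(g_t)=\varrho$ for all $t$.

\paragraph{Proof of (iii).}
By Lemma~\ref{lem:angle}, there are nonzero subset-wise orthogonal vectors $g,y$ with $\cos^2_{K^{-1}}(g,y)=\varrho$.
For each $s$ such that $g^s=0$, choose a unit vector supported in $\caI_s$ and orthogonal to $y^s$.
This is possible because $|\caI_s|\ge2$. Let $d$ be the sum of these vectors.

Let $G$ be the open cone of the vectors that are nonzero on every subset.
For $\zeta>0$, the vector $g+\zeta d$ belongs to $G$ and is subset-wise orthogonal to $y$.
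By Lemma~\ref{lem:step}(a), $r_K(g+\zeta d)>\varrho-\varepsilon$ for small $\zeta$.
On $G$, the function $r_K$ is scale-invariant and continuous, because the term
$g^Tw$ in \eqref{eqn:ratio} is $\bar g^T\bar H^{-1}\bar g$ with an invertible $S\times S$ matrix $\bar H$.
Thus, the set of $\theta_0$ such that $K\theta_0\in G$ and $r_K(K\theta_0)>\varrho-\varepsilon$
is a nonempty open cone.
By Lemma~\ref{lem:step}(c), the ratio stays above $\varrho-\varepsilon$ as long as $g_t\ne0$.
If $g_t=0$, the claimed inequality is trivial. \qed

\section{Proof of Theorem~\ref{thm:comparison}, parts (i) and (ii)} \label{app:comparison}

Let $\Lambda$ be optimal in \eqref{eqn:kappa}. Replacing $H$ by $\Lambda^{-1/2}H\Lambda^{-1/2}$
changes neither $\chi$ nor $\kappa_*$. So, we assume that $I\preceq H\preceq\kappa_*I$.
By \eqref{eqn:bounds}, $\chi\le\kappa_*$, hence $\rho(\chi)\le\rho(\kappa_*)$.
If $\kappa_*=1$, there is nothing more to prove, so we assume that $\kappa_*>1$.

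Since $\kappa_*\le\cond(H)$, both $1$ and $\kappa_*$ are eigenvalues of $H$.
Let $E_-$ and $E_+$ be the respective eigenspaces. We define two compact subsets of the simplex of $\R^S$:
\begin{align*}
Z_\pm:=\big\{(\|x^s\|^2)_{1\le s\le S}\;:\;x\in E_\pm,\ \|x\|=1\big\}.
\end{align*}

\paragraph{Step 1: the convex hulls of $Z_+$ and $Z_-$ intersect.}
This is the usual optimality condition for scalings, and we include its proof.
If the hulls were disjoint, a linear form would separate them strictly.
Since the coordinates sum to $1$ on the simplex, we could choose this form positive on $Z_+$ and negative on $Z_-$.
Its coefficients define a block-scalar matrix $\Delta$, whose quadratic form is positive definite on $E_+$
and negative definite on $E_-$.

Recall that if $X\succeq0$ and a symmetric $Y$ is positive definite on $\ker X$,
then $X+\varepsilon Y\succ0$ for small $\varepsilon>0$ (take a Schur complement).
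We apply this to $(X,Y)=(H-I,-\Delta)$ and to $(X,Y)=(\kappa_*I-H,\kappa_*\Delta)$. For small $\varepsilon>0$, we get:
\begin{align*}
0\prec I+\varepsilon\Delta\prec H\prec\kappa_*(I+\varepsilon\Delta).
\end{align*}
This contradicts the minimality of $\kappa_*$. So, the two hulls have a common point $p$.

\paragraph{Step 2: Gaussian averaging.}
Write $p_s=\sum_k\tau_k\|x_k^s\|^2$, with finitely many unit vectors $x_k\in E_+$ and convex weights $\tau_k$.
Let $a:=\sum_k\sqrt{\tau_k}\,\xi_kx_k$, where the $\xi_k$ are independent standard Gaussian variables.
Then $a\in E_+$ and $\E\|a^s\|^2=p_s$.
In the same way, we build a centered Gaussian vector $b\in E_-$, independent of $a$, with $\E\|b^s\|^2=p_s$.

Any centered Gaussian vector $z$ satisfies $\E\|z\|\ge\sqrt{2/\pi}\,(\E\|z\|^2)^{1/2}$.
Indeed, if $\E\|z\|^2=1$, then $\|z\|$ has the law of $(\sum_i\omega_i\xi_i^2)^{1/2}$ for some convex weights
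$\omega_i$, and this is at least $\sum_i\omega_i|\xi_i|$. Therefore:
\begin{align*}
\E\sum_s\|a^s\|\,\|b^s\|\ge\frac2\pi\sum_sp_s=\frac2\pi\ge\frac2\pi\,\E\big[\|a\|\,\|b\|\big].
\end{align*}
Almost surely, $a$ and $b$ are nonzero. By choosing an outcome and normalizing,
we obtain unit vectors $a\in E_+$ and $b\in E_-$ such that $\sum_s\|a^s\|\,\|b^s\|\ge2/\pi$.

\paragraph{Step 3: proof of (i).}
Define $u$ by $u^s:=\|b^s\|\,a^s/\|a^s\|$ if $a^s\ne0$, and $u^s:=b^s$ otherwise.
The pair $(u,b)$ is admissible in \eqref{eqn:chi}, with $\|u\|=1$, $u^Ta\ge2/\pi$ and $b^THb=1$.
Since $H\succeq I+(\kappa_*-1)aa^T$, we get:
\begin{align*}
\chi\ge u^THu\ge1+\frac4{\pi^2}(\kappa_*-1).
\end{align*}
Finally, Bernoulli's inequality gives:
\begin{align*}
\rho(\chi)^{-1/2}=1+\frac2{\chi-1}\le1+\frac{\pi^2}4\cdot\frac2{\kappa_*-1}
\le\Big(1+\frac2{\kappa_*-1}\Big)^{\pi^2/4}=\rho(\kappa_*)^{-\pi^2/8}.
\end{align*}

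\paragraph{Step 4: proof of (ii).}
The values of a Rayleigh quotient on a subspace form an interval.
So, if $S\le2$, the sets $Z_\pm$ are convex, and $p\in Z_+\cap Z_-$.
This provides an admissible pair with $u\in E_+$ and $v\in E_-$, hence $\chi\ge\kappa_*$.
If $H$ is block-diagonal, the block-scalar matrix with values $a_s$ shows that
$\kappa_*\le\max_s\gamma_s=\chi$. \qed

\section{Optimality of the constant $\pi^2/4$} \label{app:sharp}

\subsection{A family of Hessians}

Let $F\in\R^{N\times n}$ be a nonzero matrix whose rows $F_1,\dots,F_N$ sum to zero, and let:
\begin{align*}
\nu=\nu(F):=\max_{\|x\|=1}\|Fx\|_1 .
\end{align*}
We consider a partition into $N^2$ subsets of size $m$, indexed by the pairs $(i,j)\in\{1,\dots,N\}^2$.
In each subset, we choose one vector $e_{ij}$ of the canonical basis.
We define $A,B\in\R^{P\times n}$ by:
\begin{align*}
Ax:=\sum_{i,j}(Fx)_i\,e_{ij},\qquad Bx:=\sum_{i,j}(Fx)_j\,e_{ij}.
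\end{align*}
Since the rows of $F$ sum to zero, the ranges of $A$ and $B$ are orthogonal. For $\tau>0$, let:
\begin{align*}
H_\tau:=(I+\tau AA^T)(I+\tau BB^T)^{-1}.
\end{align*}
This matrix acts as $I+\tau AA^T$ on the range of $A$, as $(I+\tau BB^T)^{-1}$ on the range of $B$,
and as $I$ on the orthogonal complement of their sum. So, it is symmetric positive definite, and:
\begin{align}
\tau AA^T\preceq H_\tau\preceq I+\tau AA^T,\qquad
\tau BB^T\preceq H_\tau^{-1}\preceq I+\tau BB^T. \label{eqn:sandwich}
\end{align}

\begin{lemma} \label{lem:family}
For every $\tau>0$:
\begin{align*}
\tau\nu^2\le\sqrt{\chi(H_\tau)}\le\big(\sqrt\tau\,\nu+\sqrt N\big)^2,
\qquad\sqrt{\kappa_*(H_\tau)}\ge\frac\tau n\Big(\sum_i\|F_i\|\Big)^2 .
\end{align*}
\end{lemma}

\begin{proof}
For $Q\in\caO$, we have $(Ax)^TQBz=\sum_{i,j}(Fx)_i(Fz)_j\,e_{ij}^TQe_{ij}$.
The numbers $e_{ij}^TQe_{ij}$ lie in $[-1,1]$, and they can be set to $\pm1$ independently.
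So, the maximum of this sum over $Q$ is $\|Fx\|_1\|Fz\|_1$. Hence:
\begin{align*}
\max_{Q\in\caO}\|A^TQB\|=\nu^2,\qquad\text{and also}\quad\|A\|=\|B\|=\sqrt N\,\|F\|\le\sqrt N\,\nu .
\end{align*}
If $XX^T\preceq YY^T$, then $\|X^TZ\|\le\|Y^TZ\|$ for every matrix $Z$.
Using this on each side of $Q$, together with \eqref{eqn:sandwich}, we obtain:
\begin{align*}
\tau\|A^TQB\|\le\|H_\tau^{1/2}QH_\tau^{-1/2}\|
&\le\left\|\begin{pmatrix}Q&\sqrt\tau\,QB\\\sqrt\tau\,A^TQ&\ \tau A^TQB\end{pmatrix}\right\|\\
&\le1+2\sqrt{\tau N}\,\nu+\tau\nu^2 .
\end{align*}
The bounds on $\chi(H_\tau)$ follow from Lemma~\ref{lem:angle}(a).

Now, let $\Lambda\succ0$ be block-scalar, with values $\lambda_{ij}$, such that $\Lambda\preceq H_\tau\preceq\kappa\Lambda$.
By \eqref{eqn:sandwich}, $\tau AA^T\preceq\kappa\Lambda$ and $\tau BB^T\preceq\Lambda^{-1}$.
That is, $\|\Lambda^{-1/2}A\|^2\le\kappa/\tau$ and $\|\Lambda^{1/2}B\|^2\le1/\tau$.
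These two matrices have $n$ columns, so their squared Frobenius norms satisfy:
\begin{align*}
\sum_{i,j}\frac{\|F_i\|^2}{\lambda_{ij}}\le\frac{n\kappa}\tau,\qquad
\sum_{i,j}\lambda_{ij}\|F_j\|^2\le\frac n\tau .
\end{align*}
By the Cauchy--Schwarz inequality, $\sum_{i,j}\|F_i\|\,\|F_j\|\le n\sqrt\kappa/\tau$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}(iii)}

Let $\omega$ be uniform on the unit sphere of $\R^n$.
The number $c_n:=\E|\omega^Tx|$ is the same for all unit vectors $x$.
For a standard Gaussian vector $\xi\in\R^n$, we have $c_n\E\|\xi\|=\E|\xi_1|=\sqrt{2/\pi}$.
So, $\sqrt n\,c_n\to\sqrt{2/\pi}$ as $n\to\infty$.

We cut the sphere into finitely many measurable cells of diameter at most $1/n$.
Let $p_k$ be the probability of the $k$-th cell, and let $z_k$ be one of its points.
Let $F$ be the matrix whose rows are the vectors $\frac12p_kz_k$ and $-\frac12p_kz_k$.
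These rows sum to zero, and $\sum_i\|F_i\|=1$. For every unit vector $x$:
\begin{align*}
\|Fx\|_1=\sum_kp_k|z_k^Tx|\le c_n+\frac1n .
\end{align*}
By Lemma~\ref{lem:family}:
\begin{align*}
\liminf_{\tau\to\infty}\frac{\kappa_*(H_\tau)}{\chi(H_\tau)}\ge\frac1{n^2\nu^4}
\ge\frac1{(\sqrt n\,c_n+1/\sqrt n)^4}.
\end{align*}
The right-hand side tends to $\pi^2/4$, so we can fix $n$ such that it exceeds $C$.
As $\tau\to\infty$, both $\chi(H_\tau)$ and $\kappa_*(H_\tau)$ tend to infinity.
Since $\log\rho(k)\sim-4/k$ as $k\to\infty$, the ratio
$\log\rho(\chi(H_\tau))/\log\rho(\kappa_*(H_\tau))$ is equivalent to $\kappa_*(H_\tau)/\chi(H_\tau)$.
So, both ratios exceed $C$ for large $\tau$, which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the real case of \cite[Th.~1.3]{briet}: for every constant $C'<\sqrt{\pi/2}$,
it is NP-hard to approximate the norm $\nu(F_0)$ of a given matrix $F_0$, from $\ell_2$ to $\ell_1$,
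within a factor $C'$.

Since $C<\pi^2/4$, we can fix an integer $k$ such that $C':=C^{1/4}(1+1/k)<\sqrt{\pi/2}$.
Let $F_0$ be a nonzero rational matrix. After scaling, its coefficients are integers.
Let $F$ be obtained by stacking $F_0$ and $-F_0$, and let $N$ be its number of rows.
These rows sum to zero, and $\nu=\nu(F)=2\nu(F_0)\ge1$.

Take $\tau:=Nk^2$. The matrix $H_\tau$ is rational, and it can be computed in polynomial time.
Since $\sqrt N\le\sqrt\tau\,\nu/k$, Lemma~\ref{lem:family} gives
$\tau^2\nu^4\le\chi(H_\tau)\le(1+1/k)^4\tau^2\nu^4$.
So, any $\hat\chi$ with $\chi(H_\tau)\le\hat\chi\le C\chi(H_\tau)$ satisfies:
\begin{align*}
\nu\le(\hat\chi/\tau^2)^{1/4}\le C'\nu .
\end{align*}
Thus, it provides an approximation of $\nu(F_0)$ within the factor $C'$. \qed

\section{Proof of Theorem~\ref{thm:cubic}} \label{app:cubic}

Let $\varepsilon:=\|\theta-\theta_*\|>0$ be small, and let $g:=\nabla\caL(\theta)$.
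The space $V(g)$ does not depend continuously on $g$. For this reason, we compare the step with that of
the quadratic loss at the point having \emph{the same gradient} $g$.
Below, the constants in $O(\cdot)$ do not depend on $\theta$.
By Taylor's formula, $g=H(\theta-\theta_*)+O(\varepsilon^2)$ and $\nabla^2\caL(\theta)=H+O(\varepsilon)$.
Moreover, there are constants $0<c_1\le c_2$ such that, near $\theta_*$:
\begin{align}
\caL(\theta)-\caL_*=\tfrac12\|g\|_{H^{-1}}^2+O(\varepsilon^3),\qquad
c_1\varepsilon^2\le\caL(\theta)-\caL_*\le c_2\varepsilon^2 . \label{eqn:taylor}
\end{align}

\paragraph{Size of the regularization.}
For $d=\sum_s\eta_sg^s$ and $d'=\sum_s\eta'_sg^s$ in $V(g)$, let
$\langle d,d'\rangle_D:=\eta^TD^2\eta'$ and $|d|_D:=\|D\eta\|$.
Let $M_3$ be a bound on the norm of $\nabla^3\caL$ near $\theta_*$.
Then $D_{ss}\le M_3^{1/3}\|g^s\|$. Since the $g^s$ are orthogonal, $|d|_D\le M_3^{1/3}\|d\|$.

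\paragraph{Comparison of the steps.}
Write $\theta^+=\theta-\lambda_1\tilde w$, with $\tilde w\in V(g)$. The stationarity of $T$ reads:
\begin{align}
d^T\nabla^2\caL(\theta)\,\tilde w+\frac{\lambda_{\mathrm{int}}}2|\tilde w|_D\,\langle d,\tilde w\rangle_D=d^Tg
\qquad\text{for all }d\in V(g). \label{eqn:stationary}
\end{align}
Taking $d=\tilde w$ gives $\tilde w^T\nabla^2\caL(\theta)\tilde w\le\tilde w^Tg$, so $\|\tilde w\|=O(\varepsilon)$.
Let $w\in V(g)$ be the solution of \eqref{eqn:galerkin}.
We subtract \eqref{eqn:galerkin} from \eqref{eqn:stationary}, with $d=\tilde w-w$.
This gives $\|d\|_H^2=O(\varepsilon^2)\|d\|$, so $\tilde w=w+O(\varepsilon^2)$.
Since $w^THw=g^Tw$, Taylor's formula yields:
\begin{align*}
\caL(\theta^+)&=\caL(\theta)-\lambda_1g^Tw+\frac{\lambda_1^2}2w^THw+O(\varepsilon^3)\\
&=\caL(\theta)-\frac{\lambda_1(2-\lambda_1)}2\,g^Tw+O(\varepsilon^3).
\end{align*}
With \eqref{eqn:ratio} and \eqref{eqn:taylor}, we obtain:
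\begin{align}
\frac{\caL(\theta^+)-\caL_*}{\caL(\theta)-\caL_*}
=1-\lambda_1(2-\lambda_1)\big(1-r_H(g)\big)+O(\varepsilon). \label{eqn:local}
\end{align}

\paragraph{The upper limit.}
By Lemma~\ref{lem:step}(b), the ratio \eqref{eqn:local} is at most $\sigma+C_0\varepsilon$ for some constant $C_0$.
Conversely, let $\tilde g$ be a maximizer of $r_H$. By the inverse function theorem, for every small $\zeta>0$
there is a point $\theta(\zeta)$ with gradient $\zeta\tilde g$, and $\theta(\zeta)\to\theta_*$ as $\zeta\to0$.
Since $r_H(\zeta\tilde g)=\rho(\chi(H))$, the ratio \eqref{eqn:local} tends to $\sigma$ along these points.

\paragraph{The whole trajectory.}
Note that $\|\theta^+-\theta_*\|=O(\varepsilon)$. So, we can choose $\delta>0$ with $\sigma':=\sigma+C_0\delta<1$
such that, whenever $\varepsilon\le\delta$, the above estimates hold at $\theta$,
and the second part of \eqref{eqn:taylor} also holds at $\theta^+$.
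Let $\varepsilon_t:=\|\theta_t-\theta_*\|$, and assume that $\varepsilon_0\le\delta\sqrt{c_1/c_2}$. By induction on $t$:
\begin{align*}
c_1\varepsilon_t^2\le\caL(\theta_t)-\caL_*\le(\sigma')^tc_2\varepsilon_0^2,
\qquad\text{hence}\quad\varepsilon_t\le\delta .
\end{align*}
Thus, $\theta_t\to\theta_*$ and $\sum_t\varepsilon_t=O(\varepsilon_0)$. Finally, if $\sigma>0$:
\begin{align*}
\prod_{k<t}(\sigma+C_0\varepsilon_k)\le\sigma^t\exp\Big(\frac{C_0}\sigma\sum_k\varepsilon_k\Big)
=\sigma^t\big(1+O(\varepsilon_0)\big),
\end{align*}
which gives the last claim. \qed

\end{document}
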